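\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\eu}{\mathrm e}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\QED}{\hfill\emph{Q.E.D.}}
\def\tilde{\widetilde}

\begin{document}
\title{\normalsize\bf THE SHARP SKETCH SIZE FOR PREDICTION FROM A UNIFORM SUBSAMPLE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression fitted to $m$ out of $n$ rows predicts less precisely than one fitted to all of them. Lee and Ng (2019) bound the ratio of mean-squared errors at a given point by $(n/m)/(1-\varepsilon)$, provided that the sketch is a subspace embedding with distortion $\varepsilon$. We show that uniform sampling delivers this bound without the embedding. For any design with $K$ regressors and leverage scores at most $1/N$, the failure probability is bounded by two hypergeometric terms. The term that involves $\varepsilon$ is free of $K$, and a regression on group dummies shows that both terms are needed. As a consequence, for small sampling fractions the worst-case sketch size at confidence $1-\delta$ is asymptotically
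\[
\frac nN\max\left\{\log\frac K\delta,\;
\frac{[\Phi^{-1}(1-\delta)]^2}{2[\varepsilon+(1-\varepsilon)\log(1-\varepsilon)]}\right\},
\]
with leading constant one. The bounds for pooled sketches and for heteroskedastic errors are also sharpened.
\end{abstract}

\section{Introduction}

A researcher who cannot afford to run a regression on every row of a large dataset will often run it on a random subset. Using $m$ rows in place of $n$ should multiply the variance of a prediction by about $n/m$. The cost can be much higher if the subset happens to omit informative rows. How large must $m$ be to make this unlikely?

Lee and Ng (2019, Theorem 1) answer the question through subspace embedding. If a uniform sketch distorts every squared singular value of the orthonormalized regressors by at most $\varepsilon$, the mean-squared error of a prediction grows by at most $(n/m)/(1-\varepsilon)$. With $K$ regressors and maximum leverage score $\ell_{\max}$, they secure this with probability $1-\delta$ by taking $m\ge 6\varepsilon^{-2}n\ell_{\max}\log(2K/\delta)$. The matrix Chernoff inequality (Tropp, 2011) improves the rule to
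\begin{equation}\label{eq:mc}
m\ge n\ell_{\max}\frac{\log(K/\delta)}{h(\varepsilon)},
\qquad h(\varepsilon)=\varepsilon+(1-\varepsilon)\log(1-\varepsilon).
\end{equation}
In both rules, the price of dimension multiplies the price of accuracy.

Finer results are available in related settings. Dobriban and Liu (2019) compute limiting efficiencies, assuming a rotationally invariant design in the case of uniform sampling. Lee and Ng (2022) derive limit distributions under heteroskedasticity with $K$ fixed. Epperly and Webber (2026) identify the minimax optimal random embedding for sketched least squares. Quadratic forms in an inverse covariance matrix are studied by El Karoui and K\"osters (2011) with shrinkage, and by Kereta and Klock (2021) for sub-Gaussian rows. Closest to our problem is the work on inversion bias of Derezi\'nski, Liao, Dobriban and Mahoney (2021), Niu, Liao, Ling and Mahoney (2025), and Niu, Garg, Derezi\'nski and Liao (2026). The last two papers give design-specific approximations to conditional moments under sampling with replacement. In the uniform case they require $m\ge Cn\ell_{\max}\log(K/\delta)$ with $C$ unspecified.

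A familiar way to separate dimension from accuracy is to obtain an embedding with constant distortion and then expand the inverse. For the residual sum of squares, this leads to additive rules such as those of Drineas, Mahoney, Muthukrishnan and Sarl\'os (2011) and Wang (2014). The same device can be applied to the prediction variance. It yields orders of magnitude only, since $h(\varepsilon)<1$ and the preliminary embedding already costs a constant factor.

This paper compares the prediction variance directly with a hypergeometric count. Theorem \ref{thm:main} bounds the failure probability in the theorem of Lee and Ng for every design and every sampling fraction, and gives a lower bound of the same form. Theorem \ref{thm:size} deduces the worst-case sketch size with its exact leading constant. To our knowledge, both results are new. Theorem \ref{thm:pool} treats pooled sketches and heteroskedastic errors. The longer proofs are in the Appendix.

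\subsection{A Motivating Example}\label{sec:example}

Suppose that the regressors are indicators of $K$ disjoint groups with $N$ rows each, and that any remaining rows of the design are zero. We call this the one-way layout. Its maximum leverage score is $1/N$, and a uniform sketch contains on average $\mu=mN/n$ members of each group.

If $H$ members of the first group are drawn, the variance of its estimated mean is inflated by $N/H=(n/m)(\mu/H)$. Now take a prediction that puts nearly all its weight on the first group and a little on each of the others. It can go wrong because $H$ falls below $(1-\varepsilon)\mu$, an event that has nothing to do with $K$. It can also go wrong because some group is missed altogether, an event that has nothing to do with $\varepsilon$. An embedding asks for much more, namely that all $K$ counts exceed $(1-\varepsilon)\mu$.

In a general design there are no groups, and a poorly sampled direction can contaminate the direction of interest. We will see that the two events in this example nevertheless account for the worst case.

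\section{Uniform Sketches of a Linear Regression}

The model is $y=X\beta+e$, and $x_i^T$ is the $i$-th row of $X$. The least squares estimators from $(y,X)$ and from $(\Pi y,\Pi X)$ are $\hat\beta$ and $\tilde\beta$.

\paragraph{Assumption OLS:} $X\in\mathbb R^{n\times K}$ is non-random with rank $K$. The errors have mean zero and a diagonal, positive definite covariance matrix $\Omega_e$.

\paragraph{Assumption US:} $\Pi$ selects a set $S$ of $m$ rows uniformly without replacement, independently of $e$, and scales them by $\sqrt{n/m}$.

\paragraph{Assumption LEV:} $N$ is a positive integer such that $\ell_{\max}=\max_i x_i^T(X^TX)^{-1}x_i\le 1/N$.

\bigskip
Assumption LEV only fixes notation, since $N=\lfloor1/\ell_{\max}\rfloor$ is always admissible. The leverage scores sum to $K$, so $KN\le n$. For a given $x_0\neq0$, define
\[
\mu=\frac{mN}{n},\qquad
R=\frac mn\cdot\frac{\textsc{mse}(x_0^T\tilde\beta\,|\,\Pi)}{\textsc{mse}(x_0^T\hat\beta)},
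\]
with $R=\infty$ when $\Pi X$ is rank deficient. Thus $R$ is the loss that remains once the factor $n/m$ is removed. The conclusion of Lee and Ng's theorem is $R\le1/(1-\varepsilon)$.

Let $v_i=\sqrt N(X^TX)^{-1/2}x_i$, and let $c$ be the unit vector in the direction of $(X^TX)^{-1/2}x_0$. Then
\begin{equation}\label{eq:frame}
\|v_i\|\le1,\qquad \sum_{i=1}^n v_iv_i^T=NI .
\end{equation}
Put $A=\sum_{i\in S}v_iv_i^T$ and denote its smallest eigenvalue by $\omega_{\min}(A)$. Up to a common factor, the sketched prediction gives weight $v_i^TA^{-1}c$ to $y_i$ for $i\in S$, and the full sample prediction gives weight $v_i^Tc/N$ to every $y_i$. Under homoskedasticity, therefore,
\[
R=\mu\,c^TA^{-1}c .
\]

We write $H_k$ for the hypergeometric number of sampled rows among $k$ designated rows, so that $\E H_N=\mu$. Three standard facts will be used.
\begin{itemize}
\item[F1.] The expectation of a continuous convex function of a sample total is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4; see Gross and Nesme, 2010, for matrices). In particular, a sample total $Y$ of values in $[0,1]$ with $\E Y=\mu$ obeys the Chernoff bounds $P(Y\le(1-\varepsilon)\mu)\le\eu^{-\mu h(\varepsilon)}$ and $P(Y\ge(1+\varepsilon)\mu)\le\eu^{-\mu h(-\varepsilon)}$.
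\item[F2.] $H_k$ is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Its distribution function is therefore log-concave on the integers.
\item[F3.] The total of $m$ draws without replacement from $\gamma_1,\ldots,\gamma_n\ge0$ has variance at most $\frac mn(1-\frac mn)\sum_i\gamma_i^2$. If the values lie in $[0,1]$ and the variance diverges, the standardized total is asymptotically normal (H\'ajek, 1960).
\end{itemize}

\section{Prediction Efficiency of $\tilde\beta$}

\subsection{A Finite Sample Bound}

\begin{theorem}\label{thm:main}
Suppose that $\Omega_e=\sigma_e^2I_n$ and that Assumption US holds. Let $\varepsilon\in(0,1)$ and $z=(1-\varepsilon)\mu$.
\begin{itemize}
\item[(i)] For every $X$ satisfying OLS and LEV and every $x_0\ne0$,
\[
P\Big(R>\frac1{1-\varepsilon}\Big)\le
\underbrace{\eu\,P\big(H_{N-1}\le z+2\log(1+z)+3\big)}_{\text{accuracy term}}
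+\underbrace{9K\,P(H_{N-1}=0)}_{\text{rank term}} .
\]
\item[(ii)] Whenever $KN\le n$, there exist such an $X$ and $x_0$ for which
\[
P\Big(R>\frac1{1-\varepsilon}\Big)\ge
\max\Big\{P(H_N<z),\;\frac{Kq}{1+Kq}\Big\},\qquad q=P(H_N=0).
\]
\end{itemize}
\end{theorem}

The two bounds differ by absolute constants, by one designated row, and by a logarithmic shift in the threshold. For small sampling fractions and small $N/n$, the count $H_N$ has standard deviation close to $\sqrt\mu$, so the shift is of lower order. Because the comparison is with the hypergeometric law itself, the finite population correction is retained when $m/n$ is not small. An exponential version follows.

\begin{corollary}\label{cor:exp}
Let $\rho=[2\log(1+\mu)+4]/\mu$. Under the conditions of Theorem \ref{thm:main}(i),
\begin{align*}
P\Big(R>\frac1{1-\varepsilon}\Big)&\le \eu^{1-\mu h(\varepsilon-\rho)}+25K\eu^{-\mu} &&\text{for }\rho<\varepsilon<1,\\
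P\Big(R<\frac1{1+\varepsilon}\Big)&\le \eu^{-\mu h(-\varepsilon)} &&\text{for }\varepsilon>0 .
\end{align*}
\end{corollary}

The first line uses $H_N\le H_{N-1}+1$, F1, and $P(H_{N-1}=0)\le(1-\frac{N-1}n)^m\le\eu^{1-\mu}$. The second uses $c^TA^{-1}c\ge1/(c^TAc)$ and F1.

The embedding argument bounds the first probability by $K\eu^{-\mu h(\varepsilon)}$. In Corollary \ref{cor:exp}, $K$ multiplies only $\eu^{-\mu}$. Hence
\[
R=1+O_p(\mu^{-1/2})\qquad\text{as soon as}\qquad \mu-\log K\to\infty .
\]
This range includes sketches with $\mu\sim\log K$, for which the embedding bound is uninformative at every fixed $\varepsilon<1$.

\subsection{Dispensing with the Embedding}

Theorem \ref{thm:main} rests on two lemmas. The first keeps the smallest eigenvalue of $A$ above a constant. This is far weaker than an embedding, which would keep it near $\mu$.

\begin{lemma}\label{lem:rank}
Under US and (\ref{eq:frame}), $P(\omega_{\min}(A)\le\frac12)\le9K\,P(H_{N-1}=0)\le25K\eu^{-\mu}$.
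\end{lemma}

The second concerns a ridge version of the prediction variance. It does not involve $K$, and it depends on the penalty only through a logarithm.

\begin{lemma}\label{lem:ridge}
Under US and (\ref{eq:frame}), let $0<\lambda<\zeta$ and let $j\ge\zeta+\log(\zeta/\lambda)$ be an integer. For every unit vector $c$,
\[
P\big(c^T(A+\lambda I)^{-1}c>1/\zeta\big)\le\eu\,P(H_{N-1}\le j).
\]
\end{lemma}

To prove Lemma \ref{lem:ridge}, we draw the rows one at a time and track the penalty that holds the quadratic form at $1/\zeta$. This adapts the moving barrier of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013) from a trace to a single direction. A varying penalty also appears in the martingale argument of Cheng and Montanari (2024). The additional observation here is that the information already drawn in the relevant direction never exceeds the amount by which the penalty has fallen. Slow progress thus leaves more information among the undrawn rows, as it would in an urn.

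\paragraph{Proof of Theorem \ref{thm:main}}
For (i), apply Lemma \ref{lem:ridge} with $\zeta=z+1$, $\lambda=1/(2\zeta)$ and
\[
j=\lceil\zeta+\log(2\zeta^2)\rceil\le z+2\log(1+z)+3 .
\]
Outside the events in the two lemmas, $A+\lambda I\preceq(1+1/\zeta)A$ and $c^T(A+\lambda I)^{-1}c\le1/\zeta$. Hence $c^TA^{-1}c\le(\zeta+1)/\zeta^2<1/z$, which gives $R<1/(1-\varepsilon)$.

For (ii), take the one-way layout of Section \ref{sec:example}. Then $R=\mu\sum_kc_k^2/H^{(k)}$, where the group counts $H^{(k)}$ are distributed as $H_N$. Choose $c$ with no zero entry and with $c_1^2>(\lceil z\rceil-1)/z$. Then $H^{(1)}<z$ implies $R>\mu/z$.

Next let $D$ be the number of groups that are missed. If $D>0$ then $R=\infty$; indeed $x_0^T\beta$ is not identified from the sketch. Two given groups are both missed with probability $\prod_{t=0}^{m-1}(1-\frac{2N}{n-t})_+\le q^2$. Thus $\E D=Kq$ and $\E D^2\le Kq+K^2q^2$. The Cauchy-Schwarz inequality gives $P(D>0)\ge Kq/(1+Kq)$. \QED

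\bigskip
The factor $\eu$ has no first-order effect on the sketch size when $\delta\to0$. For a fixed confidence level we use a linearization. When $A$ is invertible, define
\begin{equation}\label{eq:W}
g=\frac{c^TAc}{\mu},\qquad
W=\mu\,c^TA^{-1}c-2+g=\mu\sum_{i\in S}\Big(v_i^TA^{-1}c-\frac{v_i^Tc}{\mu}\Big)^2\ge0 .
\end{equation}
Under homoskedasticity, $R-1=(1-g)+W$, and $g$ is a scalar sample total with mean one.

\begin{lemma}\label{lem:W}
There is an absolute constant $C$ such that, under US and (\ref{eq:frame}) and for $\mu\ge1$,
\[
\E\big[W\,1\{\omega_{\min}(A)>\tfrac12\}\big]\le\frac1\mu+\frac C{\mu^2}.
\]
\end{lemma}

\section{Implications for the Design of Sketches}

\subsection{The Sharp Choice of $m$}

Given $(n,K,N,\varepsilon)$, let $\Delta(m)$ be the supremum of $P(R>1/(1-\varepsilon))$ over all $X$ and $x_0$ allowed in Theorem \ref{thm:main}(i). Let $m_*$ be the smallest integer such that $\Delta(m)\le\delta$ for all $m_*\le m\le n$. This is the best rule available to a researcher who knows only the dimensions of the design and a bound on its leverage scores. With $\Phi$ the standard normal distribution function, put
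\[
\mu_*=\max\Big\{\log\frac K\delta,\;\frac{\tau^2}{2h(\varepsilon)}\Big\},\qquad \tau=\Phi^{-1}(1-\delta).
\]

\begin{theorem}\label{thm:size}
Consider any sequence of $(n,K,N,\varepsilon,\delta)$ with $KN\le n$, $\varepsilon\in(0,1)$ and $\delta\in(0,\frac14]$, along which $\mu_*\to\infty$, $\mu_*/N\to0$ and $N/n\to0$. Then
\[
m_*=(1+o(1))\,\frac nN\,\mu_* .
\]
\end{theorem}

The condition $\mu_*/N\to0$ says that the sampling fraction is small, and $N/n\to0$ is automatic if $K\to\infty$. No relation among the rates of $K$, $\varepsilon$ and $\delta$ is imposed. When $\ell_{\max}=1/N$, rule (\ref{eq:mc}) asymptotically exceeds $m_*$ by the factor
\[
\min\Big\{\frac1{h(\varepsilon)},\;\frac{2\log(K/\delta)}{\tau^2}\Big\},
\]
which diverges if $\varepsilon\to0$ and $K\to\infty$ at a fixed confidence level. Note also that the two requirements in $\mu_*$ do not add. The rows that secure full rank count toward accuracy as well.

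For a numerical comparison, take $\varepsilon=0.1$, $\delta=0.05$ and $K=423$, the number of regressors in the application of Lee and Ng (2019). The first three entries below are finite sample guarantees. The last is an asymptotic approximation.
\begin{center}
\begin{tabular}{l|r}\hline
Rule & $m$ in units of $n/N$\\ \hline
Lee and Ng (2019) & 5,842\\
Matrix Chernoff (\ref{eq:mc}) & 1,748\\
Corollary \ref{cor:exp} & 1,110\\
$\mu_*$ & 261\\ \hline
\end{tabular}
\end{center}

\subsection{Pooled Sketches and Heteroskedasticity}

Draw $mJ\le n$ rows uniformly without replacement, independently of $e$, and split them at random into $J$ sketches of size $m$. Let $\bar\beta$ be the average of the $J$ estimates, and define
\[
\bar R=\frac{mJ}n\cdot\frac{\textsc{mse}(x_0^T\bar\beta\,|\,\Pi_1,\ldots,\Pi_J)}{\textsc{mse}(x_0^T\hat\beta)},
\qquad \kappa=\frac{\max_i\Omega_{e,ii}}{\min_i\Omega_{e,ii}} .
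\]
Lee and Ng (2019, Theorems 3 and 4) obtain $\bar R\le1/(1-\varepsilon)$ when $\kappa=1$, and $\bar R\le\kappa(1+\varepsilon)/(1-\varepsilon)^2$ when $J=1$. Their $\varepsilon$ is of order $\sqrt{\log(JK/\delta)/\mu}$.

\begin{theorem}\label{thm:pool}
Suppose that OLS and LEV hold and that $\mu\ge1$. Let $\nu=(1-mJ/n)/(J\mu)$ and $w=1/\mu+C/\mu^2$, with $C$ as in Lemma \ref{lem:W}. There is an event $\mathcal E$ with $P(\mathcal E)\ge1-25JK\eu^{-\mu}$ such that
\begin{itemize}
\item[(i)] $\E[\,|\bar R-1|\,1_{\mathcal E}]\le\sqrt\nu+w$ if $\kappa=1$;
\item[(ii)] $\E[(\bar R^{1/2}-1)^2\,1_{\mathcal E}]\le\kappa(\sqrt\nu+\sqrt w)^2$ for any $\kappa$.
\end{itemize}
\end{theorem}

When the sketches exhaust the data, $\nu=0$ and the loss in (i) is at most $(1+o(1))/\mu$. Appendix \ref{app:pool} shows that the constant one cannot be lowered. The cancellation of first-order terms under averaging is well known; see Zhang, Duchi and Wainwright (2013) and Dobriban and Sheng (2021). Here it holds for every fixed design once $\mu-\log(JK)\to\infty$. In the same range, part (ii) gives $\bar R=1+O_p(\sqrt{\kappa/\mu})$ when $\kappa=O(\mu)$. Heteroskedasticity thus enters only the remainder and no longer multiplies the leading term.

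\section{Concluding Remarks}

Three conclusions emerge for prediction from a uniform sketch.
\begin{enumerate}
\item The number of regressors matters through the risk of near rank failure. The remaining risk is bounded by that of a single hypergeometric count.
\item Among designs with a given leverage bound, the one-way layout requires the largest sketch to first order. That size is the larger of a rank requirement and an accuracy requirement.
\item Pooling over a full partition leaves a relative loss of order $1/\mu$, and bounded heteroskedasticity leaves the leading factor $n/m$ unchanged.
\end{enumerate}
The results concern a point $x_0$ chosen before the sketch is drawn. For several such points, only the accuracy term in Theorem \ref{thm:main} is multiplied by their number. A guarantee for all $x_0$ at once is a statement about $\omega_{\min}(A)$, and we claim no improvement on (\ref{eq:mc}) for that purpose. We do not know whether the logarithmic shift in Theorem \ref{thm:main} can be replaced by a constant.

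\appendix
\section*{Appendices}

In Appendices A and B the rows are drawn sequentially. Let $\mathcal F_t$ be generated by the first $t$ draws, and let $A_t$ be the sum of their outer products, so that $A_0=0$ and $A_m=A$. By (\ref{eq:frame}), the next draw $v$ satisfies
\begin{equation}\label{eq:next}
\E[vv^T|\mathcal F_t]=\frac{NI-A_t}{n-t}.
\end{equation}

\section{Proof of Lemma \ref{lem:rank}}

Let $\varphi(a)=(1-a)_+/(1+a)$ and $M=\varphi(A_t)$. We first show that
\begin{equation}\label{eq:trace}
\tr\varphi(A_t+vv^T)^2\le\tr M^2-\|Mv\|^2 .
\end{equation}
The argument applies one Kaczmarz step to $M$, in the spirit of Strohmer and Vershynin (2009).

For $a\ge0$ we have $(1-\varphi(a))^2\le a(1-\varphi(a)^2)$, with equality on $[0,1]$. By the Cauchy-Schwarz inequality in an eigenbasis of $A_t$, every unit vector $x$ satisfies
\[
x^T(I-M)x\le(x^TA_tx)^{1/2}(1-\|Mx\|^2)^{1/2}.
\]
Let $x$ be a unit eigenvector of $A_t+vv^T$ with eigenvalue $a$. Put $\alpha=v^TMx$ and $r=\|Mx-\alpha v\|$. Since $\|v\|\le1$, we have $r^2\le\|Mx\|^2-\alpha^2\le1$. A second use of Cauchy-Schwarz gives
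\begin{align*}
1-r&\le x^T(I-M)x+\alpha\,v^Tx\\
&\le\big(x^TA_tx+(v^Tx)^2\big)^{1/2}\big(1-\|Mx\|^2+\alpha^2\big)^{1/2}
\le\sqrt{a(1-r^2)} .
\end{align*}
Hence $1-r\le a(1+r)$, so $r\ge\varphi(a)$ and $\varphi(a)^2\le\|Mx\|^2-(v^TMx)^2$. Summing over an orthonormal eigenbasis proves (\ref{eq:trace}).

Since $\varphi$ vanishes on $[1,\infty)$, (\ref{eq:next}) yields
\[
\E[\|Mv\|^2|\mathcal F_t]=\frac{\tr M^2(NI-A_t)}{n-t}\ge\frac{N-1}{n-t}\tr M^2 .
\]
Starting from $\tr\varphi(A_0)^2=K$ and iterating,
\[
\E\tr\varphi(A)^2\le K\prod_{t=0}^{m-1}\Big(1-\frac{N-1}{n-t}\Big)_+=K\,P(H_{N-1}=0)\le K\eu^{1-\mu}.
\]
If $\omega_{\min}(A)\le\frac12$, then $\tr\varphi(A)^2\ge\varphi(\frac12)^2=\frac19$. Markov's inequality and $9\eu<25$ complete the proof. \QED

\section{Proof of Lemma \ref{lem:ridge}}

\paragraph{Step 1: the moving penalty.} Define
\[
\lambda_t=\inf\{u>0:\;c^T(A_t+uI)^{-1}c\le1/\zeta\},\qquad
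T_t=\zeta-\lambda_t+\log(\zeta/\lambda_t),
\]
with $T_t=\infty$ if $\lambda_t=0$. Then $\lambda_0=\zeta$, $T_0=0$, and $\lambda_t$ is non-increasing. When $\lambda_t>0$, continuity gives $c^T(A_t+\lambda_tI)^{-1}c=1/\zeta$. In that case let $v$ be the next draw and put
\[
w_t=(A_t+\lambda_tI)^{-1}c,\qquad s=\frac{(v^Tw_t)^2}{\|w_t\|^2}\in[0,1].
\]
We claim that
\begin{equation}\label{eq:drift}
T_{t+1}\ge T_t+s,\qquad \E[s|\mathcal F_t]\ge\frac{N-T_t}{n-t}.
\end{equation}

For the first claim we may assume $\lambda_{t+1}>0$. Let $Z_t$ have the first $t$ draws as its rows. The ridge regression identity is
\[
c^T(A_t+uI)^{-1}c=\min_a\big\{\|a\|^2+u^{-1}\|c-Z_t^Ta\|^2\big\}.
\]
At $u=\lambda_t$ the minimizer is $a=Z_tw_t$, with residual $r=\lambda_tw_t\neq0$. Thus $1/\zeta=\|a\|^2+\|r\|^2/\lambda_t$. In the same identity at time $t+1$ with $u=\lambda_{t+1}$, append to $a$ the coefficient $\alpha=v^Tr/(1+\lambda_{t+1})$. Using $\|v\|\le1$,
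\[
\frac1\zeta\le\|a\|^2+\alpha^2+\frac{\|r-\alpha v\|^2}{\lambda_{t+1}}
\le\|a\|^2+\frac{\|r\|^2}{\lambda_{t+1}}\Big(1-\frac s{1+\lambda_{t+1}}\Big).
\]
Comparing the two expressions gives $1-\lambda_{t+1}/\lambda_t\ge s/(1+\lambda_{t+1})$. Since $\log x\ge1-1/x$,
\[
T_{t+1}-T_t=\lambda_t-\lambda_{t+1}+\log\frac{\lambda_t}{\lambda_{t+1}}
\ge(1+\lambda_t)\Big(1-\frac{\lambda_{t+1}}{\lambda_t}\Big)\ge s .
\]

For the second claim, note that $w_t^T(A_t+\lambda_tI)w_t=c^Tw_t=1/\zeta$ and $\|w_t\|\ge c^Tw_t=1/\zeta$. Therefore
\[
\frac{w_t^TA_tw_t}{\|w_t\|^2}=\frac1{\zeta\|w_t\|^2}-\lambda_t\le\zeta-\lambda_t\le T_t ,
\]
and the claim follows from (\ref{eq:next}).

\paragraph{Step 2: comparison with an urn.} Write $H=H_{N-1}$. We show that for every integer $k\ge0$,
\begin{equation}\label{eq:urn}
\E(k-T_m)_+\le\E(k-H)_+ .
\end{equation}
It suffices to treat $k\le N-1$. Beyond that value, each unit increase in $k$ raises the right side by one and the left side by at most one.

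For integers $i\ge0$ let $p_t(i)=\min\{1,(N-1-i)_+/(n-t)\}$. Define $f_m(i)=(k-i)_+$ and, going backward,
\[
f_t(i)=(1-p_t(i))f_{t+1}(i)+p_t(i)f_{t+1}(i+1).
\]
Then $f_0(0)=\E(k-H)_+$, and $f_t(i)=0$ for $i\ge k$. The differences $d_t(i)=f_t(i)-f_t(i+1)$ and $D_t(i)=d_t(i)-d_t(i+1)$ satisfy
\begin{align*}
d_t(i)&=(1-p_t(i))d_{t+1}(i)+p_t(i+1)d_{t+1}(i+1),\\
D_t(i)&=(1-p_t(i))D_{t+1}(i)+p_t(i+2)D_{t+1}(i+1)\\
&\qquad+[2p_t(i+1)-p_t(i)-p_t(i+2)]\,d_{t+1}(i+1).
\end{align*}
The last term vanishes unless $i+2\le k\le N-1$. In that case the bracket is non-negative, because $p_t$ is concave on $\{0,\ldots,N-1\}$. By backward induction, $d_t\ge0$ and $D_t\ge0$. The linear interpolation of $f_t$ is thus non-increasing and convex on $[0,\infty)$. Set $f_t(\infty)=0$.

Suppose that $T_t=i+\theta$ with $i$ an integer and $0\le\theta<1$. By (\ref{eq:drift}), $\bar s=\E[s|\mathcal F_t]\ge p_t(i)\ge p_t(i+1)$. Monotonicity and convexity then give
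\begin{align*}
\E[f_{t+1}(T_{t+1})|\mathcal F_t]&\le(1-\bar s)f_{t+1}(T_t)+\bar s f_{t+1}(T_t+1)\\
&=(1-\theta)[f_{t+1}(i)-\bar s\,d_{t+1}(i)]+\theta[f_{t+1}(i+1)-\bar s\,d_{t+1}(i+1)]\\
&\le(1-\theta)f_t(i)+\theta f_t(i+1)=f_t(T_t).
\end{align*}
If $T_t=\infty$, both sides are zero. So $f_t(T_t)$ is a supermartingale, which proves (\ref{eq:urn}).

\paragraph{Step 3: the tail probability.} The event in the lemma implies $\lambda_m>\lambda$, and hence $T_m\le j$. We pass from (\ref{eq:urn}) to a probability by the log-concavity argument used in Bentkus (2004). Let $F$ be the distribution function of $H$. For every integer $d\ge1$, Markov's inequality and (\ref{eq:urn}) give
\[
P(T_m\le j)\le\frac{\E(j+d-H)_+}d=\frac1d\sum_{i\le j+d-1}F(i).
\]
If $F(j)=0$, take $d=1$. If $F(j)=1$, there is nothing to prove. Otherwise write $F(j+1)/F(j)=1+u$. By F2, $F(i)\le F(j)(1+u)^{i-j}$ for all integers $i$. In particular $u>0$, and
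\[
P(T_m\le j)\le F(j)\frac{(1+u)^d}{du}.
\]
Take $d=\lceil1/u\rceil$, so that $u\ge1/d$ and $(d-1)u<1$. The function $x\mapsto(1+x)^d/(dx)$ decreases while $(d-1)x<1$. Its value at $u$ is therefore at most $(1+1/d)^d\le\eu$. \QED

\section{Proof of Lemma \ref{lem:W}}

Let $p=N/n$. If $p=1$, then $K=1$, $A=\mu$ and $W=0$, so assume $p<1$. Let $\xi_1,\ldots,\xi_m$ be independent Bernoulli$(p)$ variables with sum $Y$.

\paragraph{Step 1: a binomial comparison.} We show that for $\lambda>0$,
\begin{equation}\label{eq:res}
\E\,c^T(A+\lambda I)^{-1}c\le\E(Y+\lambda)^{-1}.
\end{equation}
The related trace bound of Mourtada and Rosasco (2022, Lemma 2) loses a factor $1+1/\lambda$ in our units, which is too much for the small $\lambda$ needed below. We instead bound an orthogonal expansion component by component. Heidary (2026) uses a strategy of this kind for moments of sparse embeddings.

By F1 and convexity of the matrix inverse, we may suppose in this step that $A=\sum_{t=1}^mB_t$ comes from independent draws, with $0\preceq B_t\preceq I$ and $\E B_t=pI$. Let $\psi=(A+\lambda I)^{-1}c$ have Hoeffding decomposition $\sum_{L\subseteq\{1,\ldots,m\}}\psi_L$. Here $\psi_L$ depends only on the draws in $L$ and has conditional mean zero in each of them. Put $b_L=(\E\|\psi_L\|^2)^{1/2}$. Orthogonality in the draws other than $t$ gives
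\[
\E\psi^TB_t\psi=\sum_{L\not\ni t}Q_{L,t},\qquad
Q_{L,t}=\E(\psi_L+\psi_{L\cup t})^TB_t(\psi_L+\psi_{L\cup t}).
\]
For $t\notin L$, the vector $\psi_L$ is independent of $B_t$ and orthogonal to $\psi_{L\cup t}$. Also $\E(B_t-pI)^2\preceq p(1-p)I$. Two applications of Cauchy-Schwarz yield
\begin{align*}
\sqrt p\,b_L\,Q_{L,t}^{1/2}&\ge\E\psi_L^TB_t(\psi_L+\psi_{L\cup t})
=pb_L^2+\E\psi_L^T(B_t-pI)\psi_{L\cup t}\\
&\ge pb_L^2-\sqrt{p(1-p)}\,b_Lb_{L\cup t}.
\end{align*}
Thus $Q_{L,t}\ge(\sqrt p\,b_L-\sqrt{1-p}\,b_{L\cup t})_+^2$. Since $c^T\psi=2c^T\psi-\psi^T(A+\lambda I)\psi$ and $\E c^T\psi\le b_\emptyset$,
\[
\E c^T\psi\le G(b):=2b_\emptyset-\lambda\sum_Lb_L^2-\sum_t\sum_{L\not\ni t}\big(\sqrt p\,b_L-\sqrt{1-p}\,b_{L\cup t}\big)_+^2 .
\]

The function $G$ is concave and continuously differentiable in the real array $b$. Let $G_0$ be the same expression without the positive parts. Put $\chi_t=(p-\xi_t)/\sqrt{p(1-p)}$ and $\chi_L=\prod_{t\in L}\chi_t$. The $\chi_L$ form an orthonormal basis for functions of $\xi$. For $f=\sum_Lb_L\chi_L$,
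\begin{equation}\label{eq:restrict}
\sqrt p\,f|_{\xi_t=1}=\sum_{L\not\ni t}\big(\sqrt p\,b_L-\sqrt{1-p}\,b_{L\cup t}\big)\chi_L ,
\end{equation}
so $G_0(b)=\E[2f-(Y+\lambda)f^2]$. This is maximized by the coefficients $b^*$ of $f^*=(Y+\lambda)^{-1}$, and the maximum is $\E f^*$. Now
\[
f^*|_{\xi_t=1}=\int_0^\infty\eu^{-(\lambda+1)\theta}\prod_{u\ne t}\eu^{-\theta\xi_u}\,d\theta,
\qquad \E[\eu^{-\theta\xi_u}\chi_u]=\sqrt{p(1-p)}\,(1-\eu^{-\theta})\ge0 .
\]
All coefficients in (\ref{eq:restrict}) are therefore non-negative at $b^*$. It follows that $G$ and $G_0$ have the same value and the same zero gradient there. By concavity, $b^*$ maximizes $G$, and (\ref{eq:res}) follows.

\paragraph{Step 2: removing the penalty.} For integers $k\ge1$,
\[
\frac1k\le\frac1{k+1}+\frac1{(k+1)(k+2)}+\frac8{(k+1)(k+2)(k+3)} .
\]
The binomial formula gives $\E[\{(Y+1)\cdots(Y+l)\}^{-1}]\le\mu^{-l}$ and $P(Y=0)\le\eu^{-\mu}$. Take $\lambda=\eu^{-\mu/2}$ and $R_\lambda=\mu\,c^T(A+\lambda I)^{-1}c$. Then (\ref{eq:res}) gives
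\[
\E R_\lambda\le1+\frac1\mu+\frac8{\mu^2}+\mu\eu^{-\mu/2}.
\]
The variable $W_\lambda=R_\lambda-2+c^T(A+\lambda I)c/\mu$ is non-negative for every sample, since $x+1/x\ge2$ for $x>0$. On $\{\omega_{\min}(A)>\frac12\}$ we have $A^{-1}\preceq(1+2\lambda)(A+\lambda I)^{-1}$, and so $W\le W_\lambda+2\lambda R_\lambda$. Hence
\[
\E[W1\{\omega_{\min}(A)>\tfrac12\}]\le(1+2\lambda)\E R_\lambda-1+\frac\lambda\mu
\le\frac1\mu+\frac8{\mu^2}+O(\mu\eu^{-\mu/2}),
\]
with an absolute implied constant for $\mu\ge1$. \QED

\section{Proof of Theorem \ref{thm:size}}

Fix $\eta\in(0,1)$. The ratio $h(\varepsilon)/\varepsilon^2$ extends to a continuous increasing function on $[0,1]$ that runs from $\frac12$ to $1$. Also $\tau^2/2\sim\log(1/\delta)$ as $\delta\to0$. It suffices to argue along subsequences, so assume $\delta\to\delta_0$ and $\varepsilon\to\varepsilon_0$. When $\delta_0>0$, let $\tau_0=\Phi^{-1}(1-\delta_0)>0$.

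\paragraph{Upper bound.} Take any sequence of designs, points $x_0$ and sizes $m\le n$ with $\mu\ge(1+\eta)\mu_*$. We show that the failure probability is eventually at most $\delta$. First,
\[
25K\eu^{-\mu}\le25\delta\eu^{-\eta\mu_*}=o(\delta).
\]
Assume that $\varepsilon\sqrt\mu\to a\in[0,\infty]$.

If $a=\infty$, then $\rho=o(\varepsilon)$, and the first term in Corollary \ref{cor:exp} is $\exp\{-(1+o(1))\mu h(\varepsilon)\}$. This tends to zero, and it is at most $\delta^{1+\eta+o(1)}$ when $\delta_0=0$. In either case it is $o(\delta)$.

If $a<\infty$, then $\varepsilon\to0$ and $(1+\eta)\tau^2\le2\mu h(\varepsilon)\to a^2$. Thus $\delta_0>0$ and $a>\tau_0$. By Lemmas \ref{lem:rank} and \ref{lem:W},
\[
\sqrt\mu(R-1)=\sqrt\mu(1-g)+o_p(1).
\]
By F3, $\sqrt\mu(1-g)$ has mean zero and variance at most one. Along a further subsequence its variance tends to some $\sigma^2\le1$, and it converges in law to $N(0,\sigma^2)$. This follows from F3 if $\sigma>0$ and from Chebyshev's inequality if $\sigma=0$. Failure implies $R-1>\varepsilon$, so its probability has upper limit at most $\Phi(-a)<\delta_0$.

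\paragraph{Lower bound.} Choose $m$ with $\mu\sim(1-\eta)\mu_*$. We show that $\Delta(m)>\delta$ eventually, using Theorem \ref{thm:main}(ii). Since $m/n\to0$ and $N/n\to0$,
\[
\var(H_N)\sim\mu,\qquad q=\prod_{t=0}^{m-1}\Big(1-\frac N{n-t}\Big)=\eu^{-(1+o(1))\mu}.
\]
If $\mu_*=\log(K/\delta)$ along the subsequence, then $Kq/\delta\to\infty$, so $Kq/(1+Kq)>\delta$ eventually.

Otherwise we may assume $\mu h(\varepsilon)\sim(1-\eta)\tau^2/2$. If $\delta_0>0$, then $\varepsilon\sqrt\mu\to\sqrt{1-\eta}\,\tau_0$, and F3 gives $P(H_N<z)\to\Phi(-\sqrt{1-\eta}\,\tau_0)>\delta_0$. If $\delta_0=0$, then $\mu\varepsilon^2\to\infty$, and it is enough to prove
\begin{equation}\label{eq:ld}
\log P(H_N<z)\ge-(1+o(1))\mu h(\varepsilon),
\end{equation}
because the right side equals $(1-\eta+o(1))\log\delta$.

For $\varepsilon_0=1$, (\ref{eq:ld}) follows from $P(H_N<z)\ge q$. For $\varepsilon_0<1$, use F2 to write $H_N$ as a sum of independent Bernoulli$(p_i)$ variables. Then $\sum_ip_i^2=\mu-\var(H_N)=o(\mu)$, and for each real $t$,
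\[
\frac{\log\E\eu^{t\varepsilon(\mu-H_N)}}{\mu\varepsilon^2}
=\frac{\eu^{-t\varepsilon}-1+t\varepsilon}{\varepsilon^2}+O\Big(\frac{\sum_ip_i^2}\mu\Big)
\longrightarrow\frac{\eu^{-t\varepsilon_0}-1+t\varepsilon_0}{\varepsilon_0^2}.
\]
The limit is read as $t^2/2$ if $\varepsilon_0=0$. It is finite and differentiable on $\mathbb R$. By the G\"artner-Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $(\mu-H_N)/(\varepsilon\mu)$ satisfies a large deviation principle with speed $\mu\varepsilon^2$ and with rate function the Legendre transform of that limit. Near $x=1$ the rate function is $h(x\varepsilon_0)/\varepsilon_0^2$, or $x^2/2$ if $\varepsilon_0=0$, and it is continuous there. The lower bound for the open set $(1,\infty)$ gives (\ref{eq:ld}).

Since $\eta$ was arbitrary, the theorem follows. \QED

\section{Proof of Theorem \ref{thm:pool}}\label{app:pool}

Let $S_j$, $A^{(j)}$ and $W_j$ refer to sketch $j$, and let $\bar W$ be the average of the $W_j$. Let $\mathcal E$ be the event that $\omega_{\min}(A^{(j)})>\frac12$ for all $j$. Each sketch satisfies US. Lemma \ref{lem:rank} therefore gives the bound on $P(\mathcal E)$, and Lemma \ref{lem:W} gives $\E[\bar W1_{\mathcal E}]\le w$.

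Put $\gamma_i=\Omega_{e,ii}(v_i^Tc)^2$ and $\Gamma=\sum_{i=1}^n\gamma_i$. By (\ref{eq:frame}), $\gamma_i\le\max_l\Omega_{e,ll}$ and $\Gamma\ge N\min_l\Omega_{e,ll}$. The prediction weights in Section 2 show that, on $\mathcal E$,
\[
\bar R=\frac{\mu N}{J\Gamma}\sum_j\sum_{i\in S_j}\Omega_{e,ii}\big(v_i^T(A^{(j)})^{-1}c\big)^2 .
\]
Replacing each $A^{(j)}$ by $\mu I$ turns the right side into
\[
\bar g=\frac n{mJ\Gamma}\sum_j\sum_{i\in S_j}\gamma_i .
\]
The union of the sketches is a uniform sample of size $mJ$. Hence $\E\bar g=1$, and F3 gives $\var(\bar g)\le\kappa\nu$.

If $\kappa=1$, then $\bar R-1=(1-\bar g)+\bar W$, which proves (i). In general, the triangle inequality for the weighted Euclidean norm and (\ref{eq:W}) give $|\bar R^{1/2}-\bar g^{1/2}|\le(\kappa\bar W)^{1/2}$. Since $|\bar g^{1/2}-1|\le|\bar g-1|$, Minkowski's inequality proves (ii). \QED

\medskip
To see that the constant in (i) is sharp, take $mJ=n$ and the one-way layout, with $x_0$ the first coordinate vector. By symmetry, $\E[|\bar R-1|1_{\mathcal E}]=\E[W_11_{\mathcal E}]$, where $W_1=(H_N-\mu)^2/(\mu H_N)$. If $J\to\infty$, $N/n\to0$ and $\mu-\log(JK)\to\infty$, then $\mu W_11_{\mathcal E}$ converges in law to $\chi^2_1$ by F3. Fatou's lemma gives $\liminf\mu\,\E[|\bar R-1|1_{\mathcal E}]\ge1$.

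\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Batson, J., D. Spielman and N. Srivastava (2012). Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing} 41.
\item Bentkus, V. (2004). On Hoeffding's inequalities. \emph{Annals of Probability} 32.
\item Cheng, C. and A. Montanari (2024). Dimension free ridge regression. \emph{Annals of Statistics} 52.
\item Dembo, A. and O. Zeitouni (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.
\item Derezi\'nski, M., Z. Liao, E. Dobriban and M. Mahoney (2021). Sparse sketches with small inversion bias. arXiv:2011.10695.
\item Dobriban, E. and S. Liu (2019). Asymptotics for sketching in least squares regression. arXiv:1810.06089.
\item Dobriban, E. and Y. Sheng (2021). Distributed linear regression by averaging. \emph{Annals of Statistics} 49.
\item Drineas, P., M. Mahoney, S. Muthukrishnan and T. Sarl\'os (2011). Faster least squares approximation. \emph{Numerische Mathematik} 117.
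\item El Karoui, N. and H. K\"osters (2011). Geometric sensitivity of random matrix results: consequences for shrinkage estimators of covariance and related statistical methods. arXiv:1105.1404.
\item Epperly, E. and R. Webber (2026). Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.
\item Gross, D. and V. Nesme (2010). Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.
\item H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences} 5.
\item Heidary, D. (2026). SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58.
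\item Kereta, \v Z. and T. Klock (2021). Estimating covariance and precision matrices along subspaces. \emph{Electronic Journal of Statistics} 15.
\item Lee, S. and S. Ng (2019). An econometric perspective on algorithmic subsampling. arXiv:1907.01954.
\item Lee, S. and S. Ng (2022). Least squares estimation using sketched data with heteroskedastic errors. arXiv:2007.07781.
\item Mourtada, J. and L. Rosasco (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.
\item Niu, C., S. Garg, M. Derezi\'nski and Z. Liao (2026). Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955.
\item Niu, C., Z. Liao, Z. Ling and M. Mahoney (2025). Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583.
\item Srivastava, N. and R. Vershynin (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Annals of Probability} 41.
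\item Strohmer, T. and R. Vershynin (2009). A randomized Kaczmarz algorithm with exponential convergence. \emph{Journal of Fourier Analysis and Applications} 15.
\item Tropp, J. (2011). Improved analysis of the subsampled randomized Hadamard transform. \emph{Advances in Adaptive Data Analysis} 3.
\item Vatutin, V. and V. Mikhailov (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. \emph{Theory of Probability and Its Applications} 27.
\item Wang, S. (2014). Sharpened error bounds for random sampling based $\ell_2$ regression. arXiv:1403.7737.
\item Zhang, Y., J. Duchi and M. Wainwright (2013). Communication-efficient algorithms for statistical optimization. \emph{Journal of Machine Learning Research} 14.
\end{list}}

\end{document}
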